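# What Bayesian CVaR Lower Bounds Certify about Minimax CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For expected loss, every Bayesian lower bound is also a minimax lower bound. We ask what remains of this principle for prior-predictive (Bayesian) CVaR at level $\alpha$. In every interactive decision problem with nonnegative loss, worst-case Bayesian CVaR exceeds minimax CVaR by at most the factor $1+\alpha$, and this factor is sharp. It is also the computational threshold: approximating minimax CVaR within any smaller constant is NP-hard. The two criteria already differ in one-dimensional Gaussian mean estimation. Among continuous, piecewise smooth bowl-shaped losses, the sample mean always minimizes worst-case Bayesian CVaR, but it is CVaR-minimax at all sample sizes and risk levels if and only if the loss is convex. In particular, for truncated absolute error it is uniformly beaten whenever its CVaR is below the truncation level.

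## I. Introduction

Most minimax lower bounds are proved by choosing a prior. Two facts justify this practice. The Bayes risk never exceeds the minimax risk, so the method is sound. Under mild conditions a least favorable prior closes the gap, so the method is complete [15]. The same reasoning applies to error probabilities, and it underlies minimax quantile bounds in passive and interactive problems [5]–[7].

Bongole, Oechtering, and Skoglund [1], [2] developed lower bounds for the Conditional Value-at-Risk (CVaR) of the loss under the prior-predictive law. In [1] they treat two-armed bandits and Gaussian mean estimation with loss $\min\{|\widehat\theta-\theta|,2\Delta\}$, and then take the worst case over priors. Subsequent work covers $K$-armed bandits, local privacy [3], and episodic Markov decision processes [4]. It is natural to ask whether this worst case equals the *minimax CVaR*, in which the tail is evaluated separately in each model. The fixed-prior and minimax criteria are distinguished in [3], but to our knowledge their optimal values have not been compared.

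The closest earlier results concern robust risk evaluation. CVaR is concave in the underlying law [9], and Zhu and Fukushima [10] give a formula for its maximum over mixtures. Mao, Wang, and Wu [11, Thm. 1 and Ex. 1] extend that formula. Their example, which uses signed losses, shows that a mixture can have larger CVaR than all its components. Sadana and Delage [12] minimize the mixture criterion over randomized strategies. Fiat and Papadimitriou [13] show that games with non-expectation payoffs can lack equilibria and that deciding existence is NP-hard. CVaR hardness results are also known for combinatorial decisions [14].

Thus the possibility of a discrepancy is known for a fixed family of laws. We determine its exact size and show that no efficient method has a smaller one. We also show that it survives optimization over all estimators in the Gaussian problem of [1].

### A. Contributions

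- We prove sharp two-sided comparisons between worst-case Bayesian CVaR and minimax CVaR for every $\alpha$. A Bayesian hinge bound at a single threshold gives a valid minimax converse.
- We show that $1+\alpha$ is the exact approximation threshold for minimax CVaR. This holds in one-round problems whose minimax expected loss is a linear program.
- We show that convexity of the loss characterizes CVaR-minimaxity of the Gaussian sample mean. For $|\widehat\theta-\theta|^p$, at every sample size and risk level, the sample mean is minimax exactly when $p\ge1$.
- We give losses for which simply rounding the sample mean reduces its worst-case CVaR to at most $14/15+o(1)$ of its value.

### B. Notation

Throughout, $\alpha\in(0,1)$ and $\delta:=1-\alpha$. For $L\ge0$, we use the standard representations [8]
$$
\mathrm{CVaR}_\alpha(L)=\min_{t\ge0}\Big\{t+\frac{\mathbb E(L-t)_+}{\delta}\Big\}
=\int_0^\infty\min\Big\{1,\frac{\mathbb P(L>s)}{\delta}\Big\}ds. \tag{1}
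$$
The first implies $\delta\,\mathrm{CVaR}_\alpha(L)\ge\mathbb E[L\mathbf 1_E]$ for every event $E$ of probability $\delta$. A standard normal variable is denoted by $Z$, its density by $\phi$, and its upper tail by $Q$. The number $z>0$ is defined by $2Q(z)=\delta$.

## II. Problem setup

An interactive statistical decision making (ISDM) problem [5] has a model class $\mathcal M$, an algorithm class $\mathcal D$, and a loss $L(M,X)\ge0$ of the transcript $X\sim P^{M,\mathrm{Alg}}$. Let $C(M,\mathrm{Alg})$ be the CVaR of the loss in model $M$. Let $C(\mu,\mathrm{Alg})$ be its CVaR when $M$ is first drawn from a prior $\mu$. We compare
$$
F:=\inf_{\mathrm{Alg}}\sup_M C(M,\mathrm{Alg}),\qquad
\overline B:=\inf_{\mathrm{Alg}}\sup_\mu C(\mu,\mathrm{Alg}),\qquad
\underline B:=\sup_\mu\inf_{\mathrm{Alg}}C(\mu,\mathrm{Alg}).
$$
Here $F$ is the minimax CVaR, and $\overline B$ and $\underline B$ are the two versions of worst-case Bayesian CVaR. The hard priors of [1], [3], [4] give lower bounds on $\underline B$.

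We also use the minimax hinge risk
$$
V(t):=\inf_{\mathrm{Alg}}\sup_M\mathbb E_{M,\mathrm{Alg}}(L-t)_+ .
$$
Directly from the definitions,
$$
\max\{F,\underline B\}\le\overline B\le t+V(t)/\delta\qquad(t\ge0). \tag{2}
$$

A problem is *finite-model* if $\mathcal M$ is finite, $L$ is bounded, and $\mathcal D$ is closed under finite mixtures.

A *tabular* problem is a one-round special case. The model draws a context, the algorithm chooses an action by an arbitrary randomized rule, and the loss is drawn from a law depending on the model, context, and action. The transcript records the context, action, and loss. All sets are finite, and all data are listed as rational numbers.

### A. Previous results

We use three published results.

**Fact 1 (Least favorable priors [15, Sec. 2.9]).** In a finite-model problem, for each $t$ there is a prior $\mu$ with $\inf_{\mathrm{Alg}}\mathbb E_{\mu,\mathrm{Alg}}(L-t)_+=V(t)$.

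**Fact 2 (CVaR over mixtures [10], [11]).** In a finite-model problem, every algorithm satisfies
$$
\sup_\mu C(\mu,\mathrm{Alg})=\min_{t\ge0}\max_M\{t+\mathbb E_{M,\mathrm{Alg}}(L-t)_+/\delta\}.
$$

A Label Cover instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(u,w)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $w$.

**Fact 3 (Label Cover [17], [18]).** For each $\gamma>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\gamma$ can be.

## III. Results

This section gives the general comparison and its computational counterpart. Complete proofs are in the Appendix.

The minimizing threshold in (1) varies from model to model. The first result supplies one threshold that serves all models.

**Lemma 1 (Common threshold).** If $L\ge0$ and $\mathrm{CVaR}_\alpha(L)\le v$, then $\mathbb E(L-\alpha v)_+\le\delta v$.

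Define
$$
m:=\lfloor1/\delta\rfloor,\qquad \kappa_\alpha:=m\delta\alpha^m .
$$
Then $\kappa_\alpha<1/e$, and $\kappa_\alpha\to1/e$ as $\alpha\to1$.

**Theorem 1 (Sharp comparison).**

(a) In every ISDM problem, $F\le\overline B\le(1+\alpha)F$.

(b) In every finite-model problem, $\underline B\ge(1-\kappa_\alpha)\overline B$. Consequently,
$$
(1-\kappa_\alpha)F\le\underline B\le(1+\alpha)F. \tag{3}
$$

(c) For every $\alpha$, both constants in (3) are best possible. Hence so are those in (a) and (b).

*Proof sketch:* Part (a) follows by averaging Lemma 1 over the prior. For (b), mix the least favorable priors at the thresholds $1-\alpha^j$. The extremal problems combine constant losses with rare large ones. The geometric weights parallel the equal-revenue distribution in minimax pricing [19]. ∎

A Bayesian CVaR lower bound can therefore overstate minimax CVaR, and even the best prior can understate it. Hinge bounds, such as the generalized-Fano bound of [2, Cor. 2], give a converse that never overstates it.

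**Corollary 1 (Single-threshold minimax converse).** Suppose a prior $\mu$ and a number $v>0$ satisfy
$$
\mathbb E_{\mu,\mathrm{Alg}}(L-\alpha v)_+\ge\delta v\qquad\text{for all }\mathrm{Alg}. \tag{4}
$$
Then $F\ge v$. In a finite-model problem, such a prior exists for every $0<v\le F/(1+\alpha)$.

One might hope that a method not based on priors could avoid the factor $1+\alpha$. The next theorem is an obstruction to any efficient method.

**Theorem 2 (Approximation threshold).** Fix rational $\alpha\in(0,1)$ and $\varepsilon\in(0,\alpha)$. For tabular problems:

(a) A rule with $\sup_M C(M,\mathrm{Alg})\le(1+\alpha+\varepsilon)F$ can be found in polynomial time.

(b) It is NP-hard to distinguish $F\le1$ from $F\ge1+\alpha-\varepsilon$.

*Proof sketch:* For (a), compute $V$ on a grid by linear programming. For (b), we build models in which small CVaR forces the probability of every set of actions to stay away from $\delta$. Such a rule has large atoms, which decode to a Label Cover solution. The decoding follows the usual pattern for promise constraint problems, as in [20]. ∎

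In tabular problems, a prior satisfying (4) can be found by linear programming and checked one context at a time. By Theorem 2(b), unless NP = coNP, no system of polynomial-size, efficiently checkable lower-bound certificates for $F$ is always tight within a constant smaller than $1+\alpha$.

## IV. Examples

The extremal problems above are constructed for the purpose. We now show that the discrepancy also occurs in the passive example of [1].

### A. Gaussian mean estimation

Let $Y_1,\dots,Y_n$ be i.i.d. $\mathcal N(\theta,1)$ with $\theta\in\mathbb R$. Estimators may be randomized, and the loss is $\ell(|\widehat\theta-\theta|)$.

Let $\mathcal L$ be the class of continuous nondecreasing $\ell$ with $\ell(0)=0$ such that:

- $\ell$ is $C^2$ on $(0,\infty)$ outside finitely many points, called *knots*;
- $|\ell''|$ is polynomially bounded on $[r_0,\infty)$ for each $r_0>0$.

The class contains $r^p$ for all $p>0$, the Huber loss, and truncated absolute and squared error. The sample mean has the same CVaR in every model and under every prior, namely
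$$
R:=\frac2\delta\int_z^\infty\ell(r/\sqrt n)\,\phi(r)\,dr .
$$

**Theorem 3 (Minimaxity of the sample mean).** Let $\ell\in\mathcal L$.

(a) For all $n$ and $\alpha$, $\underline B=\overline B=R$.

(b) The equality $F=R$ holds for all $n$ and $\alpha$ if and only if $\ell$ is convex.

(c) Fix $n$ and $\alpha$. If $\ell$ is concave and is not affine on $[z/\sqrt n,\infty)$, then $F<R$.

*Proof sketch:* Diffuse Gaussian priors give (a), and averaging over translations handles convex losses. In the remaining cases, perturb the sample mean by a small sinusoid. The optimal threshold in (1) then oscillates with $\theta$. This yields a second-order gain that is unavailable under a prior, where all models share one threshold. We choose the frequency to cancel the first-order term and add a second harmonic to make the gain uniform in $\theta$. ∎

**Corollary 2 (Truncated and power losses).** Fix any $n$ and $\alpha$. For the loss $\ell(r)=\min\{r,2\Delta\}$ of [1], $F<\underline B$ if and only if $z<2\Delta\sqrt n$. For $\ell(r)=r^p$ with $p>0$, $F<\underline B$ if and only if $p<1$.

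When $z\ge2\Delta\sqrt n$, all three values equal the maximal loss $2\Delta$. The gap therefore occurs in every nontrivial case of the truncated loss.

### B. Rounding the sample mean

The perturbation argument gives a small improvement whose size we do not quantify. For other losses, an elementary estimator gains a fixed fraction.

**Proposition 1 (An explicit gap).** For each $n$, there are levels $\alpha_k\to1$ and bounded losses $\ell_k\in\mathcal L$ such that $R\to5/4$, while the sample mean rounded to a suitable lattice has CVaR at most $7/6+o(1)$ uniformly in $\theta$. Hence $\limsup_k F/\underline B\le14/15$.

**Remark 1 (Interpretation).** For every $\ell\in\mathcal L$, the sample mean is minimax for expected loss and for every tail probability [16, Ch. 8]. Yet when $F<R$, another estimator has uniformly smaller CVaR. The sample mean is then CVaR-inadmissible in dimension one.

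A translation-equivariant estimator has the same loss law in all models, so by Theorem 3(a) its CVaR is at least $R$. The Hunt–Stein reduction to equivariant rules thus fails for minimax CVaR. The Gaussian problem with loss $\ell(\sqrt n\,|\widehat\theta-\theta|)$ does not depend on $n$, so the local asymptotic minimax theorem also fails when expectation is replaced by CVaR.

## V. Conclusion and Future Work

Worst-case Bayesian CVaR determines minimax CVaR up to the sharp factor $1+\alpha$, and improving this factor is NP-hard. In Gaussian mean estimation with losses in $\mathcal L$, the two criteria agree at all sample sizes and risk levels exactly for convex losses.

We have not determined $F$, or an optimal estimator, in the Gaussian cases where $F<R$. Other open questions are the largest possible gap in the Gaussian model, and whether bandits with unknown reward gaps exhibit a discrepancy of order $\sqrt T$.

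## Appendix: Proofs

We begin with the perturbation argument behind Theorem 3. By sufficiency and scaling, the Gaussian problem is equivalent to observing one $X\sim\mathcal N(\theta,1)$ with loss $\ell(\cdot/\sqrt n)$. Multiplying $\ell$ by a positive constant does not affect whether $F<R$.

**Lemma 2 (Periodic perturbation).** Let $n=1$ and $\ell\in\mathcal L$, with $\ell'(z-)\ge\ell'(z+)=1$. For the knots $c_i>z$, put
$$
j_i:=\big(\ell'(c_i-)-\ell'(c_i+)\big)\frac{\phi(c_i)}{\phi(z)},\qquad J:=\sum_i|j_i|,\qquad
\eta:=\sum_i j_i-\frac1{\phi(z)}\int_z^\infty\phi\,\ell''.
$$
Then $\eta<1$. If $J^2<\eta$, and either $J<1/2$ or all $j_i\ge0$, then $F<R$.

*Proof.* Integration by parts gives
$$
\int_z^\infty r\phi(r)\ell'(r)\,dr=(1-\eta)\phi(z). \tag{A.1}
$$
The left side is positive, so $\eta<1$. Under the remaining hypotheses, $J<1$ as well.

*Step 1: Choice of frequency.* Let
$$
G(\omega):=\frac1{\phi(z)}\int_z^\infty\phi(r)\ell'(r)\sin\omega r\,dr .
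$$
Integration by parts and the Riemann–Lebesgue lemma give, as $\omega\to\infty$,
$$
\omega G(\omega)=\cos\omega z-\sum_i j_i\cos\omega c_i+o(1). \tag{A.2}
$$
Since $J<1$, the continuous function $G$ alternates in sign at large consecutive multiples of $\pi/z$. It therefore has arbitrarily large zeros. Along these zeros, Cauchy–Schwarz gives
$$
\cos^2\omega z\le J\sum_i|j_i|\cos^2\omega c_i+o(1)\le J^2+o(1). \tag{A.3}
$$
Also, by (A.2),
$$
2\omega G(2\omega)=2\cos^2\omega z-1-\sum_i j_i(2\cos^2\omega c_i-1)+o(1).
$$
By (A.3), this is at most $2J^2+J-1+o(1)$, which is eventually negative if $J<1/2$. If all $j_i\ge0$, the first inequality in (A.3) bounds it by $J-1+o(1)$, which is also eventually negative. We may thus fix $\omega$ with
$$
G(\omega)=0,\qquad G(2\omega)\ne0,\qquad\cos^2\omega z<\eta. \tag{A.4}
$$

*Step 2: The estimator.* Set
$$
A:=\frac1{2\phi(z)}\int_z^\infty r\phi(r)\ell'(r)\cos2\omega r\,dr,\qquad
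\beta:=-\frac{A+\frac12\sin^2\omega z}{2G(2\omega)},
$$
and let $h(a):=\varepsilon\sin\omega a+\varepsilon^2\beta\sin2\omega a$. For small $\varepsilon>0$, the map $a\mapsto a+h(a)$ is an increasing bijection of $\mathbb R$. Define $\widehat\theta$ by
$$
\widehat\theta+h(\widehat\theta)=X .
$$
Its error tail is exactly
$$
p_\theta(r):=\mathbb P_\theta(|\widehat\theta-\theta|>r)=Q\big(r+h(\theta+r)\big)+Q\big(r-h(\theta-r)\big).
$$
Using $Q'=-\phi$ and $Q''(r)=r\phi(r)$, Taylor's theorem gives, uniformly in $\theta$ and $r\ge0$,
$$
\begin{aligned}
p_\theta(r)={}&2Q(r)-2\varepsilon\phi(r)\sin\omega r\cos\omega\theta\\
&+\varepsilon^2\phi(r)\Big[\frac r2-\Big(\frac r2\cos2\omega r+2\beta\sin2\omega r\Big)\cos2\omega\theta\Big]+O(\varepsilon^3e^{-r^2/4}).
\end{aligned}\tag{A.5}
$$
Integrate against $\ell'$ over $(z,\infty)$. The first-order term vanishes because $G(\omega)=0$. By (A.1) and the choice of $\beta$,
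$$
\int_z^\infty(p_\theta-2Q)\,\ell'=\frac{\varepsilon^2\phi(z)}2\big[1-\eta+\sin^2\omega z\cos2\omega\theta\big]+O(\varepsilon^3). \tag{A.6}
$$

*Step 3: A model-dependent threshold.* Let $\zeta:=z-\varepsilon\sin\omega z\cos\omega\theta$, and take $t=\ell(\zeta)$ in (1). We have
$$
\mathbb E_\theta(L-t)_+=\int_\zeta^\infty p_\theta\,\ell',\qquad
\delta R=\delta\ell(z)+\int_z^\infty2Q\,\ell'.
$$
Therefore
$$
\delta\big(C(\theta,\widehat\theta)-R\big)\le\int_z^\infty(p_\theta-2Q)\,\ell'+\int_z^\zeta(\delta-p_\theta)\,\ell'. \tag{A.7}
$$
For $|r-z|\le\varepsilon$, (A.5) gives $\delta-p_\theta(r)=2\phi(z)(r-\zeta)+O(\varepsilon^2)$. Between $z$ and $\zeta$, the derivative $\ell'$ is within $O(\varepsilon)$ of one of the values $\ell'(z\pm)\ge1$. So the last integral in (A.7) is at most
$$
-\phi(z)(\zeta-z)^2+O(\varepsilon^3)=-\frac{\varepsilon^2\phi(z)}2\sin^2\omega z\,(1+\cos2\omega\theta)+O(\varepsilon^3).
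$$
When this is added to (A.6), the second-order terms involving $\theta$ cancel. Hence
$$
\sup_\theta C(\theta,\widehat\theta)\le R-\frac{\varepsilon^2\phi(z)}{2\delta}\big(\eta-\cos^2\omega z\big)+O(\varepsilon^3).
$$
By (A.4), this is less than $R$ for small $\varepsilon$. ∎

**Proof of Lemma 1.** Let $s\ge0$ attain the minimum in (1). Then $\mathbb E(L-s)_+\le\delta(v-s)$, so $s\le v$. If $s\le\alpha v$, the claim follows by monotonicity. Otherwise,
$$
\mathbb E(L-\alpha v)_+\le s-\alpha v+\delta(v-s)=\delta v-\alpha(v-s)\le\delta v. \qquad∎
$$

**Proof of Theorem 1.**

*Step 1: Part (a).* For $v>F$, Lemma 1 gives $V(\alpha v)\le\delta v$. By (2), $F\le\overline B\le(1+\alpha)v$. Let $v\downarrow F$.

*Step 2: Part (b).* We may assume $\overline B>0$ and rescale so that $\overline B=1$. Then (2) gives $V(t)\ge\delta(1-t)$. Put $t_j:=1-\alpha^j$ and $I_j:=[t_j,t_{j+1}]$, which has length $|I_j|=\delta\alpha^j$.

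Fact 1 gives priors $\mu_j$ with $\mathbb E_{\mu_j,\mathrm{Alg}}(L-t_j)_+\ge|I_j|$ for all algorithms. The hinge risk is nonnegative, nonincreasing, and 1-Lipschitz in $t$. Thus
$$
\mathbb E_{\mu_j,\mathrm{Alg}}(L-t)_+\ge|I_j\cap[t,\infty)|\qquad(t\ge0).
$$
Let $w_j:=1$ for $j<m$ and $w_m:=1/\delta-m\in[0,1)$. Then $\mu:=\delta\sum_{j=0}^m w_j\mu_j$ is a prior. Since $t\ge\sum_jw_j|I_j\cap[0,t]|$, every algorithm and every $t\ge0$ satisfy
$$
t+\frac{\mathbb E_{\mu,\mathrm{Alg}}(L-t)_+}\delta\ge\sum_{j=0}^m w_j|I_j|=1-\alpha^m+(1-m\delta)\alpha^m=1-\kappa_\alpha .
$$
Together with (a) and (2), this also gives (3).

*Step 3: Sharpness of $1+\alpha$.* Fix an integer $N\ge2$. Let $\Lambda_1$ be the point mass at $1$. Let $\Lambda_0$ put mass $\delta/N$ at $N$ and the rest at $0$. By (1), the mixture $\Lambda_x:=x\Lambda_1+(1-x)\Lambda_0$, $x\in[0,1]$, has CVaR
$$
f(x)=\min\Big\{1,\frac x\delta+\frac{1-x}N\Big\}+\Big(1-\frac1N\Big)(1-x).
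$$
Hence
$$
f(0)=f(1)=1,\qquad f(x)\ge1+\alpha-\frac2N\quad\text{if }\delta\le x\le\delta+\frac1N. \tag{A.8}
$$
A problem with one action and two models with loss laws $\Lambda_0,\Lambda_1$ has $F=1$ and $\underline B\ge1+\alpha-2/N$.

*Step 4: Sharpness of $1-\kappa_\alpha$.* Take a problem with no context, actions $i\in\{0,\dots,m\}$, and models $s\in\{0,1/N,\dots,1\}$. The loss is defined as follows.

- If $t_i\le s$, it equals $N$ with probability $\delta(1-s)/N$, and $0$ otherwise.
- If $t_i>s$, it equals the constant $1-\alpha(1-s)$.

In both cases, $\mathbb E(L-s)_+\ge\delta(1-s)(1-1/N)$. Given $t\in[0,1]$, choose $s=\lceil Nt\rceil/N$. In this model every rule has $t+\mathbb E(L-t)_+/\delta\ge1-2/N$. The same bound is trivial for $t>1$. Fact 2 gives $\overline B\ge1-2/N$.

To bound $\underline B$, draw an action $I$ with $\mathbb P(I\le j)=\alpha^{m-j}$ for $0\le j\le m$. Then $\mathbb E\,t_I=1-\alpha^m-\kappa_\alpha$. We claim that $\mathbb E(L-t_I)_+\le\delta\alpha^m$ in every model.

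For $s\ge t_m$, this expectation is at most $\delta(1-s)\le\delta\alpha^m$. For $s\in[t_j,t_{j+1})$ with $j<m$, the constant loss lies in $[t_{j+1},t_{j+2})$, so actions beyond $j+1$ contribute nothing. The other actions contribute at most
$$
\alpha^{m-j}\delta(1-s)+\delta\alpha^{m-j-1}\big(\alpha^{j+1}-\alpha(1-s)\big)=\delta\alpha^m .
$$
This proves the claim. Using the threshold $t_i$ for action $i$, every prior satisfies
$$
\min_iC(\mu,i)\le\mathbb E\,t_I+\alpha^m=1-\kappa_\alpha .
$$

Finally, add as new models the mixtures corresponding to a finite net of priors. This leaves $\underline B$ and $\overline B$ unchanged. By (1) and boundedness, $C(\mu,\mathrm{Alg})$ is Lipschitz in $\mu$, uniformly in the algorithm. A fine enough net therefore gives $F\ge1-3/N$. Let $N\to\infty$. ∎

**Proof of Corollary 1.** Suppose $F<v'<v$. By Lemma 1, $V(\alpha v)\le V(\alpha v')\le\delta v'<\delta v$, which contradicts (4). Conversely, if $(1+\alpha)v\le F$, then (2) gives $V(\alpha v)\ge\delta(F-\alpha v)\ge\delta v$. Apply Fact 1. ∎

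**Proof of Theorem 2.**

*Step 1: The algorithm.* For rational $t$, a rule attaining $V(t)$ is found by linear programming. Its worst-case CVaR is at most $t+V(t)/\delta$. Since CVaR dominates the mean, $V(0)\le F\le V(0)/\delta$. If $V(0)=0$, the rule for $t=0$ is optimal.

Otherwise, minimize $t+V(t)/\delta$ over the multiples of $\varepsilon V(0)$ in $[0,(1/\delta+\varepsilon)V(0)]$. One of them lies in $[\alpha F,(\alpha+\varepsilon)F]$. Lemma 1 and the continuity of $V$ give $V(\alpha F)\le\delta F$. So the minimum is at most $(1+\alpha+\varepsilon)F$.

*Step 2: The reduction.* Fix an integer $N\ge2/\varepsilon$, and take a Label Cover instance with $\gamma=N^{-2}$. Contexts are vertices and actions are labels. A rule assigns a distribution $p_y$ on $\Sigma$ to each vertex $y$.

For $S\subseteq\Sigma$, the *test* $(y,S)$ shows the context $y$. It draws the loss from $\Lambda_1$ if the action lies in $S$, which we call a *hit*, and from $\Lambda_0$ otherwise. The models are:

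- all tests;
- for each edge $e=(u,w)$, each $S\subseteq\Sigma$, and each $j\in\{0,\dots,N\}$, the model that runs $(u,\pi_e^{-1}S)$ with probability $j/N$ and $(w,S)$ otherwise.

This is a tabular problem of polynomial size, since $N$ and $\Sigma$ are constants. A model with hit probability $x$ has loss law $\Lambda_x$ and CVaR $f(x)$.

*Step 3: Completeness.* If a labeling satisfies all edges, playing it makes every hit probability $0$ or $1$. By (A.8), $F\le1$.

*Step 4: Soundness.* Suppose $F<1+\alpha-2/N$. By (A.8), some rule has no hit probability in $[\delta,\delta+1/N]$. Call a test *light* if its hit probability is below this interval, and *heavy* if it is above. Two properties follow.

1. The tests $(u,\pi_e^{-1}S)$ and $(w,S)$ have the same type. Indeed, the models between them change the hit probability in steps of at most $1/N$, so they cannot skip the interval.
2. If adding one label $a$ turns a light test at $y$ into a heavy one, then $p_y(a)>1/N$.

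Fix an edge $e=(u,w)$. The test $(w,\emptyset)$ is light and $(w,\Sigma)$ is heavy. So there are $S$ and $b$ with $(w,S)$ light and $(w,S\cup\{b\})$ heavy. By property 2, $p_w(b)>1/N$.

By property 1, adding the labels in $\pi_e^{-1}(b)$ to $\pi_e^{-1}S$ turns a light test at $u$ into a heavy one. Add them one at a time. Property 2 then gives a label $a$ with $\pi_e(a)=b$ and $p_u(a)>1/N$.

Now label each vertex $y$ independently from $p_y$. Every edge is satisfied with probability greater than $N^{-2}$, so some labeling satisfies more than a fraction $\gamma$ of the edges. Fact 3 proves (b). ∎

**Proof of Theorem 3.**

*Step 1: The Bayesian value.* Rescale to $n=1$. The sample mean gives $\overline B\le R$. Under the prior $\mathcal N(0,\tau^2)$, the posterior is normal with variance $s_\tau^2=\tau^2/(1+\tau^2)$. Among intervals of a given length, the centered one has the largest normal probability. Thus every estimator satisfies
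$$
\mathbb P(|\widehat\theta-\theta|>r)\ge2Q(r/s_\tau)\qquad(r\ge0) \tag{A.9}
$$
under the prior-predictive law. Its Bayesian CVaR is therefore at least $\frac2\delta\int_z^\infty\ell(s_\tau r)\phi(r)\,dr$, which increases to $R$ as $\tau\to\infty$. This proves (a).

*Step 2: Convex losses.* We adapt the classical translation-averaging argument. Again take $n=1$, and let $q(da\mid x)$ be an estimator with CVaR at most $v$ for all $\theta$. The event $\{|X-\theta|>z\}$ has probability $\delta$, so
$$
\delta v\ge\int_{|x-\theta|>z}\int\ell(|a-\theta|)\,q(da\mid x)\,\phi(x-\theta)\,dx .
$$
Fix $N>D>z$ and integrate over $\theta\in[-N,N]$. Keep only the region where $|x|\le N-D$ and $y:=x-\theta$ satisfies $z<|y|<D$. Convexity gives
$$
\ell(|a-x+y|)+\ell(|a-x-y|)\ge2\ell(|y|).
$$
Pairing $y$ with $-y$, we obtain
$$
2N\delta v\ge2(N-D)\int_{z<|y|<D}\ell(|y|)\phi(y)\,dy .
$$
Letting $N\to\infty$ and then $D\to\infty$ gives $v\ge R$. Hence $F=R$.

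*Step 3: Nonconvex losses.* Let $x>0$ be a point that is not a knot and has $\ell'(x)>0$. Choose $\alpha$ so that $z=x\sqrt n$, and put $\rho(y):=e^{-n(y^2-x^2)/2}$. In terms of the original loss and its knots $c_i>x$, the quantities in Lemma 2 are
$$
j_i=\frac{\ell'(c_i-)-\ell'(c_i+)}{\ell'(x)}\rho(c_i),\qquad
\eta=\sum_ij_i-\frac1{\ell'(x)}\int_x^\infty\rho\,\ell''.
$$
If $\ell$ is not convex, one of two cases occurs.

First, suppose $\ell''(x)<0$ at a point $x$ that is not a knot. Monotonicity forces $\ell'(x)>0$. As $n\to\infty$, $J$ decays exponentially. The substitution $y=x+s/n$ and dominated convergence give $n\eta\to-\ell''(x)/(x\ell'(x))>0$.

Second, suppose $\ell'(c-)>\ell'(c+)$ at a knot $c$. Choose $x^2=c^2-(2\log4)/n$, so that $\rho(c)=1/4$ and $x\uparrow c$. The integral and the contributions of all other knots tend to zero. So both $J$ and $\eta$ tend to
$$
\frac{\ell'(c-)-\ell'(c+)}{4\ell'(c-)}\in(0,1/4].
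$$

In either case, $J<1/2$ and $J^2<\eta$ for large $n$. Lemma 2 gives $F<R$, which completes (b).

*Step 4: Concave losses.* Rescale to $n=1$. Since $\ell$ is concave and not constant on $[z,\infty)$, we have $\ell'(z-)\ge\ell'(z+)>0$. Normalize so that $\ell'(z+)=1$. Concavity gives $j_i\ge0$ and $\eta\ge J$. Since $\ell$ is not affine on $[z,\infty)$, also $\eta>0$. As $\eta<1$, we get $J^2\le\eta^2<\eta$, and Lemma 2 proves (c). ∎

**Proof of Corollary 2.** Theorem 3 covers every case except the truncated loss with $z\ge2\Delta\sqrt n$. There, (A.9) gives
$$
\sup_\theta\mathbb P_\theta(|\widehat\theta-\theta|>2\Delta)\ge2Q(2\Delta\sqrt n)\ge\delta
$$
for every estimator. By (1), $F=2\Delta=R$. ∎

**Proof of Proposition 1.** Rescale to $n=1$. For an integer $k\ge1$, set
$$
s:=\sqrt{\frac{2\log3}{k+1/4}},\qquad z:=\Big(k+\frac14\Big)s,\qquad\alpha_k:=1-2Q(z),\qquad Q_j:=Q(z+js/2).
$$
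Then $z\to\infty$, $s\to0$, and $zs/2=\log3$. Hence $Q_j/Q_0\to3^{-j}$.

First consider the step loss $\mathbf 1\{r>z\}+\frac34\mathbf 1\{r>z+s/2\}$. By (1), an estimator with error tail $p_\theta$ has CVaR
$$
\min\Big\{1,\frac{p_\theta(z)}{2Q_0}\Big\}+\frac34\min\Big\{1,\frac{p_\theta(z+s/2)}{2Q_0}\Big\}.
$$
For the sample mean, this equals $1+\frac34Q_1/Q_0\to5/4$.

Now round $X$ to the nearest point of $s\mathbb Z$. By symmetry and periodicity, we may assume $\theta\in[0,s/2]$.

If $\theta\le s/4$, the lattice points $-ks,\dots,ks$ are within $z$ of $\theta$. The estimate is one of them unless $|X|\ge z+s/4$. By convexity of $Q$ on $[0,\infty)$, this event has probability at most $Q_0+Q_1$. The CVaR is at most
$$
\frac74\cdot\frac{Q_0+Q_1}{2Q_0}\to\frac76 .
$$

If $\theta\ge s/4$, the lattice points $-ks,\dots,(k+1)s$ are within $z+s/2$ of $\theta$. The estimate is one of them unless $|X-s/2|\ge z+3s/4$. This event has probability at most $Q_1+Q_2$. The CVaR is at most
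$$
1+\frac34\cdot\frac{Q_1+Q_2}{2Q_0}\to\frac76 .
$$

To obtain $\ell_k\in\mathcal L$, replace each jump by a short linear ramp to its right. This only lowers the loss, so both upper bounds remain valid. For short enough ramps, $R$ changes by at most $1/k$. Theorem 3(a) gives $\underline B=R$, which completes the proof. ∎
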